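# On the adaptation of aggregation procedures to the real complexity of a dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregation procedure receives a finite dictionary $F$ and $n$ observations, and tries to predict almost as well as the best element of $F$. Lecué and Mendelson asked whether its residual term can depend only on the almost minimizers of the risk, that is, on the sets $F_s=\{f\in F: R(f)\le\min_F R+s\}$. We study this question for the quadratic loss in bounded regression, with an unknown random design and no Bernstein condition.

First, we show that the size of $F_s$ can be measured by its own optimal rate of aggregation. For functions bounded by $1$ and outputs bounded by $2$, let $V_n(G)$ be the minimax excess risk relative to $G$. Every dictionary admits a procedure whose expected excess risk is, under every distribution, at most an absolute constant times
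$$\inf\{r\ge 1/n:\ V_{\lfloor c_1n\rfloor}(F_s)\le c_0s\ \text{ for all } s\ge r\}.$$
No logarithmic factor is lost, and the analogous statement holds in probability. Any monotone measure of complexity that gives a bound of this form dominates $V_n$ up to a constant. Second, for losses bounded by $1$, we prove that at every temperature $T>4$ the aggregate with exponential weights adapts in expectation to the number of almost minimizers, counted at the effective temperature $T^2/(T-4)$. Third, we show that this effective temperature is sharp, and that such adaptation fails for every $T\le4$.

## 1. Introduction and main results

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$ with law $P$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of it. The risk and the empirical risk of a function $g$ are
$$R(g)=\mathbb E(Y-g(X))^2,\qquad R_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2,$$
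and $\|\cdot\|$ is the $L_2$ norm for the law of $X$. A *dictionary* is a finite set $F$ of measurable functions. We fix a minimizer $f^*$ of $R$ in $F$ and put
$$\Delta(f)=R(f)-R(f^*),\qquad F_s=\{f\in F:\Delta(f)\le s\}.$$
A *procedure* maps the sample to a function. It may use $F$ and independent randomization, but not $P$. Its output need not lie in $F$ or in the convex hull of $F$.

For bounded functions and outputs, the best excess risk that can be guaranteed for all dictionaries of cardinality $M$ is of order $\min\{1,(\log M)/n\}$ [21, 2, 14]. This rate charges the same price for every element of $F$, however bad it is. Lecué and Mendelson [13, Question 1.2] asked for procedures that adapt to the "real complexity" of the dictionary. In our notation, their question is the following.

**Question 1.1.** Can the residual term be governed by the sets $F_s$ alone? If so, how should the size of these sets be measured?

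The known answers use particular measures of size. One is the cardinality. Under a Bernstein condition, exponential weights pay only for the number of almost minimizers, both at high temperatures [5] and at low ones [13, Theorem C]. Mourtada, Vaškevičius and Zhivotovskiy [18, Proposition 1] removed the Bernstein condition by using $Q$-aggregation. With probability at least $1-e^{-x}$, their residual term is
$$\frac Cn\Big(x+\log\sum_{f\in F}e^{-cn\Delta(f)}\Big).\tag{1.1}$$
The other measures are suprema of empirical processes. They appear in the fixed point bounds for empirical risk minimization [3, 11] and, without a Bernstein condition, in the analysis of star and midpoint procedures [15, 16, 10].

Cardinality and empirical processes give only upper estimates of how hard it is to compete with a set of functions. Both can be wrong by a power of $n$ (see Section 2). The exact measure is the following one.

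**Definition 1.2.** Let $\mathcal P$ be the set of all laws with $|Y|\le2$, and let $G$ be a dictionary of functions bounded by $1$. The *optimal rate of aggregation of $G$* in expectation is
$$V_n(G)=\inf_{\hat f}\sup_{P\in\mathcal P}\Big(\mathbb ER(\hat f)-\min_GR\Big),$$
where the infimum runs over procedures that use $n$ observations. For $x\ge1$, the optimal rate in probability $V_{n,x}(G)$ is the infimum of all $v\ge0$ such that some procedure satisfies $\mathbb P[R(\hat f)-\min_GR>v]\le e^{-x}$ for every $P\in\mathcal P$.

Our main result is that Question 1.1 has a positive answer with this measure.

**Theorem A.** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $F$ be a dictionary of functions bounded by $1$, and suppose that $k=\lfloor c_1n\rfloor\ge1$.*

1. *There is a procedure $\tilde f$, using $n$ observations, such that for every $P\in\mathcal P$,*
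$$\mathbb ER(\tilde f)\le R(f^*)+c_2r^*,\qquad r^*=\inf\{r\ge1/n:\ V_k(F_s)\le c_0s\ \text{ for all } s\ge r\}.$$

2. *For every $x\ge1$ there is a procedure $\tilde f$ such that for every $P\in\mathcal P$, with probability at least $1-2e^{-x}$,*
$$R(\tilde f)\le R(f^*)+c_2\Big(r^*_x+\frac xn\Big),$$
*where $r_x^*$ is defined like $r^*$, with $V_{k,x}$ in place of $V_k$.*

Consequently, every distribution-free exact oracle inequality in this model has a localized version. It does not matter which procedure achieves the inequality or how it was proved. Section 2 shows that (1.1) is a special case, and that no essentially smaller measure of complexity can replace $V$.

Two obstacles have to be overcome. The sets $F_s$ depend on $P$, and without a Bernstein condition they cannot be identified from the data. Moreover, the procedure that attains $V_k(G)$ is tailored to $G$, and nothing is known about it except its risk. We handle both by a game between the possible families $(F_s)$. An equilibrium of this game selects the procedures to be run.

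The procedure of Theorem A is not meant to be computed. It is therefore natural to ask how much adaptation is offered by the *aggregate with exponential weights* (AEW) at temperature $T>0$,
$$\tilde f^{\rm AEW}=\sum_{f\in F}\hat\theta(f)f,\qquad \hat\theta(f)=\frac{\exp(-nR_n(f)/T)}{\sum_{g\in F}\exp(-nR_n(g)/T)}.$$
It is suboptimal in expectation at low temperatures, and suboptimal in probability at every fixed temperature [13, Theorem A]. Høgsgaard, Rebeschini and Wegel [9] recently proved that its expected excess risk is at most $T\log|F|/(n+1)$ when $T\ge4$ and the functions and outputs take values in $[0,1]$. That bound is not localized. To our knowledge, a localized bound for the AEW without a Bernstein condition was available only for fixed design and Gaussian noise [18, Theorem 1].

**Theorem B.** *Assume that $(Y-f(X))^2\le1$ almost surely for every $f\in F$, and let $T\ge4$. Put $Z(b)=\sum_{f\in F}e^{-b\Delta(f)}$ and*
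$$\beta=\frac{n+1}T,\qquad\beta'=\frac{(n+1)(T-4)}{T^2}.$$
*Then*
$$\mathbb ER(\tilde f^{\rm AEW})-R(f^*)\le\frac{\log Z(\beta')-\log Z(\beta)}{\beta-\beta'}\le\frac{T^2}{4(n+1)}\log\sum_{f\in F}e^{-\beta'\Delta(f)}.$$

Since $\log Z$ is convex and nonnegative, the middle term is at most $(\log Z(0))/\beta$, which is the bound of [9]. When $T>4$ it can be far smaller. Suppose that $F$ consists of $f^*$ and $M$ other functions, each with excess risk at least $K(\log M)/n$. Theorem B then gives the residual term
$$\frac{T^2}{4n}\,M^{1-K(T-4)/T^2}.$$
These functions are thus ignored as soon as $K>T^2/(T-4)$. This threshold is exact.

**Theorem C.** *Let $K>T>0$ satisfy $K(T-4)<T^2$. There are $c>0$ and $M_0$, depending only on $T$ and $K$, with the following property. For every $M\ge M_0$ and all sufficiently large $n$, there are a pair $(X,Y)$ and a dictionary of $M+1$ functions, with losses bounded by $1$, such that $\Delta(f)=K(\log M)/n$ for all $f\ne f^*$ and*
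$$\mathbb ER(\tilde f^{\rm AEW})\ge R(f^*)+c\,\frac{\log M}n.$$

For $T\le4$, the constant $K$ may be arbitrarily large. Hence, for losses bounded by $1$, the AEW satisfies (1.1) in expectation (with $x=1$ and constants depending on $T$) if and only if $T>4$. At $T=4$ it attains the worst-case rate but does not adapt in this sense. The effective temperature $T^2/(T-4)$ is smallest at $T=8$.

Section 2 discusses the scope of the results. Section 3 contains the tools for Theorem A, and Sections 4–6 contain the three proofs. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise, and $a\lesssim b$ means $a\le Cb$.

## 2. Comments

**The measure of complexity cannot be improved.** Let $\varphi$ assign a number to each dictionary, and assume that it increases with inclusion. Call $\varphi$ *admissible* at sample size $n$ if every dictionary $F$ has a procedure whose expected excess risk is at most
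$$r_\varphi=\inf\{r>0:\ \varphi(F_s)\le s\ \text{ for all } s\ge r\}$$
under every $P\in\mathcal P$. Since $r_\varphi\le\varphi(F)$, an admissible $\varphi$ satisfies $\varphi\ge V_n$.

Conversely, take $c_0\le1\le c_2$ in Theorem A and let $\varphi=(c_2/c_0)(V_k+1/n)$. The definition of $r^*$ and the monotonicity of $V_k$ give $\varphi(F_s)\ge c_2r^*$ for all $s\ge r^*$. Thus $r_\varphi\ge c_2r^*$, and $\varphi$ is admissible.

So the optimal rate of aggregation is the smallest admissible complexity, up to a constant factor, a constant factor in the sample size, and an additive term $1/n$. We do not claim that $r^*$ is a lower bound at each individual $P$, where the excess risk can even be negative.

**Some special cases.** By Theorem 3.5 below, $V_{k,x}(G)\lesssim(x+\log|G|)/k$. Also,
$$\log|F_s|\le cns+\log\sum_{f\in F}e^{-cn\Delta(f)}.$$
For $c$ small enough, Theorem A therefore gives (1.1) for $x\ge1$, up to the values of the constants.

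By [6], $V_k(G)\lesssim\dim({\rm span}\,G)/k$. If $d\ge1$ and $\dim({\rm span}\,F_s)\le d+cns$ for all $s$, with $c$ small enough, the residual term is of order at most $d/n$, however many almost minimizers there are. The entropy bounds of [20] localize in the same way. One procedure achieves all of these bounds in expectation simultaneously.

**The optimal rate can be much smaller than the usual complexities.** Let $\mathcal X=\{1,\dots,k\}$ and $G=\{-\varepsilon,\varepsilon\}^{\mathcal X}$. Then $(\log|G|)/k$ is a constant, and the Rademacher average of $G$ under the uniform design is of order $\varepsilon$. However,
$$V_k(G)\le6\varepsilon^{4/3}.$$
To see this, predict at the point $i$ by $a$ times the first output observed there, and by $0$ if there is none. Put $\nu_i=\mathbb P[X=i]$, $\eta_i=\mathbb E[Y|X=i]$ and $q_i=1-(1-\nu_i)^k\ge\min\{k\nu_i,1\}/2$. The expected excess risk is at most
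$$4a^2+\sum_i\nu_i\big(2\varepsilon|\eta_i|-2aq_i\eta_i^2\big)\le4a^2+\frac{\varepsilon^2}{2a}\sum_{\nu_i>0}\frac{\nu_i}{q_i}\le4a^2+\frac{2\varepsilon^2}a,$$
and we take $a=\varepsilon^{2/3}$. In particular, the condition defining $r^*$ does not imply that empirical excess risks are uniformly close to the true ones on $F_s$ at the scale $s$.

**The AEW does not achieve Theorem A.** In the dictionary built for Theorem C, every element is within $1/n$, in the supremum norm, of one of two functions. Hence $r^*\lesssim1/n$. For every fixed $T$ there is a value of $K$ to which Theorem C applies, and the AEW then pays $(\log M)/n$.

## 3. Preliminary results on entropy, domination and midpoints

In this section and the next, $F$ is a dictionary of functions bounded by $1$, and $P\in\mathcal P$. For each nonempty $G\subset F$ we are given a number $v(G)>0$ and a procedure $A_G$ that uses $k$ observations. We assume that one of the following holds for all $G$ and all laws in $\mathcal P$:
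$$\mathbb E\Big[R(A_G)-\min_GR\Big]\le v(G),\tag{3.1}$$
$$\mathbb P\Big[R(A_G)-\min_GR>v(G)\Big]\le e^{-x},\quad\text{where } x\ge1.\tag{3.2}$$
Truncation to $[-2,2]$ does not increase the risk, so we assume that $|A_G|\le2$.

The first lemma is a form of the classical fact that estimability limits local entropy [12, 4]. We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$.

**Lemma 3.1.** *Let $\nu$ be any probability measure on $\mathcal X$, and let $f_0\in F$. If $H\subset G$ and $\|f-f'\|_\nu^2>8v(G)$ for all distinct $f,f'\in H$, then*
$$\sum_{f\in H}\exp\big(-k\|f-f_0\|_\nu^2/3\big)\le4.$$

*Proof.* Let $P_f$ be the law under which $X\sim\nu$, $Y\in\{-2,2\}$ and $\mathbb E[Y|X]=f(X)$. For $f\in H$, the excess risk of $A_G$ under $P_f$ is $\|A_G-f\|_\nu^2$. The events $\Omega_f=\{\|A_G-f\|_\nu^2\le2v(G)\}$ are disjoint, and either of (3.1) and (3.2) gives $P_f^k(\Omega_f)\ge1/2$. Moreover,
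$$\chi^2(P_f,P_{f_0})=\int\frac{(f-f_0)^2}{4-f_0^2}\,d\nu\le\frac{\|f-f_0\|_\nu^2}3.$$
By the Cauchy–Schwarz inequality, $1/4\le P_{f_0}^k(\Omega_f)\exp(k\|f-f_0\|_\nu^2/3)$. It remains to use $\sum_fP_{f_0}^k(\Omega_f)\le1$. ∎

Empirical risks need not be close to the true ones, but empirical distances are comparable to true distances. The proof is a localized form of the double sample argument in [7, Theorem 11.2]. Let $\|\cdot\|_m$ be the empirical $L_2$ norm on $X_1,\dots,X_m$.

**Lemma 3.2.** *If $m\ge6k$ and $f_0\in F$, then*
$$\mathbb E\exp\Big(\frac m{32}\max_{f\in G}\big[\|f-f_0\|_m^2-12\|f-f_0\|^2-192v(G)\big]\Big)\le4.$$
*The same holds with the two norms interchanged.*

*Proof.* Take an independent sample $X_1',\dots,X_m'$ with empirical norm $\|\cdot\|_{m'}$, and let $\nu$ be the empirical measure of all $2m$ points. Choose, as a function of $\nu$, a maximal subset $H\subset G$ whose squared $\nu$-distances exceed $8v(G)$.

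For $h\in H$ put $a_i=(h-f_0)^2(X_i)$ and $a_i'=(h-f_0)^2(X_i')$. These numbers lie in $[0,4]$, and
$$D_h:=\frac m{16}\big(\|h-f_0\|_m^2-3\|h-f_0\|_{m'}^2\big)=\frac18\sum_i(a_i-a_i')-\frac1{16}\sum_i(a_i+a_i').$$
Exchange each $X_i$ with $X_i'$ independently with probability $1/2$. This preserves $\nu$, $H$ and the law of the data. Since $(a_i-a_i')^2\le4(a_i+a_i')$, the average of $e^{D_h}$ over the exchanges is at most
$$\exp\Big(-\frac1{32}\sum_i(a_i+a_i')\Big)=\exp\Big(-\frac m{16}\|h-f_0\|_\nu^2\Big).$$
Lemma 3.1 gives $\mathbb E\max_{h\in H}e^{D_h}\le4$.

Every $f\in G$ has some $h\in H$ with $\|f-h\|_m^2+\|f-h\|_{m'}^2\le16v(G)$. For this $h$,
$$\|f-f_0\|_m^2-12\|f-f_0\|_{m'}^2\le2\big(\|h-f_0\|_m^2-3\|h-f_0\|_{m'}^2\big)+192v(G).$$
This proves the inequality of the lemma with $\|\cdot\|_{m'}$ in place of $\|\cdot\|$. Jensen's inequality, applied to one sample or to the other, gives both claims. ∎

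The next lemma is combinatorial. Let $\to$ be a reflexive relation on a finite set $\mathcal T$. A subset is *independent* if no two distinct elements of it are related in either direction. Let $\alpha(U)$ be the largest cardinality of an independent subset of $U$.

**Lemma 3.3.** *There is a nonnegative measure $\mu$ on $\mathcal T$ such that*
$$\mu\{\tau:\tau\to\tau'\}\ge1\ \text{ for every }\tau'\in\mathcal T,\qquad\mu(U)\le2\alpha(U)\ \text{ for every }U\subset\mathcal T.$$

For the single set $U=\mathcal T$, this is the bound on the fractional domination number in [8]. We need one measure that works for all $U$, in the spirit of the fractional kernels of [1].

*Proof.* Consider the symmetric two-player game in which choosing $\tau'$ against $\tau$ costs $B(\tau',\tau)=\mathbf 1\{\tau\to\tau'\}$. By Nash's theorem [19], it has a symmetric equilibrium. This is a probability vector $p$ such that $(Bp)(\tau')\ge p^\top Bp$ for all $\tau'$, with equality on the support of $p$. Reflexivity gives $p^\top Bp>0$. Put $\mu=p/(p^\top Bp)$. The first property follows.

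Write $\tau\sim\tau'$ if $\tau\to\tau'$ or $\tau'\to\tau$. Since $B\mu=1$ on the support of $\mu$,
$$\mu(U)=\sum_{\tau'\in U}\mu(\tau')(B\mu)(\tau')\ge\frac12\sum_{\tau,\tau'\in U,\ \tau\sim\tau'}\mu(\tau)\mu(\tau')\ge\frac{\mu(U)^2}{2\alpha(U)}.$$
The last step is the Motzkin–Straus inequality [17]: two independent vertices with a common law, in a graph with independence number $\alpha$, are equal or adjacent with probability at least $1/\alpha$. ∎

We also need to aggregate functions $g_j$, each of which comes with an *anchor* $u_j\in F$. The price should depend only on the anchors. The procedure below is a penalized variant of the star and midpoint procedures of [2, 10].

**Lemma 3.4.** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Consider finitely many triples $(g_j,u_j,\omega_j)$ with $|g_j|\le8$, $u_j\in F$ and $\omega_j>0$. There is a procedure $\hat g$, using $m$ observations, such that for every $P\in\mathcal P$ and every index $J$,*
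$$R(\hat g)\le R(g_J)+2\|g_J-u_J\|^2+\Delta(u_J)+\|u_J-f^*\|^2+\frac{2\log(\Sigma/\omega_J)+\Lambda}{\gamma m}.$$
*Here $\Lambda$ is a random variable with $\mathbb Ee^\Lambda\le1$, and*
$$\Sigma=\sum_j\omega_j\exp\Big(-\frac{\gamma m}{96}\big(\Delta(u_j)+\|u_j-f^*\|^2\big)\Big).$$

*Proof.* Let $P_m$ denote the empirical mean, and write $\ell(g)=(Y-g(X))^2$. Put
$$q_j=\ell(u_j)+(g_j-u_j)^2,\qquad b_j=\frac2{\gamma m}\log\frac1{\omega_j},\qquad a_j=P_m\big(\ell(g_j)+q_j\big)+b_j.$$
Let $(\hat j,\hat l)$ minimize $(a_j+a_l)/2-P_m(g_j-g_l)^2/8$ over all pairs of indices, and set $\hat g=(g_{\hat j}+g_{\hat l})/2$.

Put $d_j=g_j-g_J$ and
$$\xi_{jl}=\ell\Big(\frac{g_j+g_l}2\Big)-\ell(g_J)+\frac{q_j+q_l}2-q_J+\frac{d_j^2+d_l^2}8.$$
The criterion at $(\hat j,\hat l)$ is at most the average of its values at $(\hat j,J)$ and $(\hat l,J)$. By the identity $\ell((g+g')/2)=(\ell(g)+\ell(g'))/2-(g-g')^2/4$, this says that
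$$P_m\xi_{\hat j\hat l}+\frac{b_{\hat j}+b_{\hat l}}2\le b_J.\tag{3.3}$$

Let $p_j=\|g_j-u_j\|^2$ and $\rho_j=\|d_j\|^2+p_j+p_J$, so that $\|u_j-u_J\|^2\le3\rho_j$. All the functions involved are bounded, and therefore
$$|\xi_{jl}|\lesssim|d_j|+|d_l|+|u_j-u_J|+|u_l-u_J|.$$
We can thus choose an absolute constant $\gamma$ for which $\gamma|\xi_{jl}|\le1$ and $\gamma P\xi_{jl}^2\le(\rho_j+\rho_l)/16$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the variables
$$N_{jl}=\exp\Big(\gamma m\Big[(P-P_m)\xi_{jl}-\frac{\rho_j+\rho_l}{16}\Big]\Big)$$
have mean at most $1$. Define
$$w_j=\omega_j\exp\Big(-\gamma m\Big[\frac{\Delta(u_j)}2+\frac{\rho_j}{16}\Big]\Big),\qquad\Sigma'=\sum_jw_j,\qquad e^\Lambda=\frac1{\Sigma'^2}\sum_{j,l}w_jw_lN_{jl}.$$
Then $\mathbb Ee^\Lambda\le1$. Keeping only the term $(\hat j,\hat l)$ and using (3.3), we get
$$P\xi_{\hat j\hat l}-\frac{\rho_{\hat j}+\rho_{\hat l}}8-\frac{\Delta(u_{\hat j})+\Delta(u_{\hat l})}2\le b_J+\frac{2\log\Sigma'+\Lambda}{\gamma m}.$$
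The left-hand side equals
$$R(\hat g)-R(g_J)-\Delta(u_J)+\tfrac38(p_{\hat j}+p_{\hat l})-\tfrac54p_J.$$
Finally, $\|u_j-f^*\|^2\le6\rho_j+2\|u_J-f^*\|^2$ and $\Delta(u_j)\ge0$. Hence $\Sigma'\le\Sigma\exp(\gamma m\|u_J-f^*\|^2/48)$, and the lemma follows. ∎

The last tool is the oracle inequality for $Q$-aggregation, specialized to the quadratic loss.

**Theorem 3.5 ([14]).** *Let $h_i$ be finitely many functions bounded by $2$, and let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$. There is a procedure $\hat h$, using $m$ observations and with values in the convex hull of the $h_i$, such that for all $P\in\mathcal P$ and $y>0$, with probability at least $1-e^{-y}$,*
$$R(\hat h)\le\min_i\Big(R(h_i)+C\,\frac{\log(1/\pi_i)+y}m\Big).$$

## 4. Proof of Theorem A

We begin with the idea. Suppose that we guess a risk function whose minimizer is $u$, and that the guess is wrong. If $u$ is close to $f^*$ and $\Delta(u)$ is large, the risk keeps decreasing along the line from $u$ through $f^*$. Going beyond $f^*$ on this line gains a multiple of $\Delta(u)$. This gain pays for learning the level set of the guess that contains $f^*$, provided that the guess rates $f^*$ no worse than the truth rates $u$.

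Of any two risk functions, at least one satisfies this last condition relative to the other. So two guesses fail to help each other only when their minimizers are far apart, and such guesses can be counted by Lemma 3.1. The overall design, in which local procedures are run and then aggregated, is reminiscent of the aggregation of leaders in [20].

Fix the constants
$$\delta=10^{-5},\qquad\gamma'=\gamma/2304,\qquad c_0=\delta/2,\qquad c_1=\gamma'/32.$$
Take four disjoint blocks $\mathcal D_1,\dots,\mathcal D_4$ of the sample, each of size $m=\lfloor n/4\rfloor$. Since $k\ge1$, we have $m\ge n/8$, and so $k\le\gamma'm/4$.

For the first part of the theorem, put $v(G)=V_k(G)+\delta/(2n)$ and choose procedures $A_G$ that satisfy (3.1). For the second part, put $v(G)=V_{k,x}(G)+\delta/(2n)$, choose procedures that satisfy (3.2), and write $r^*$ for $r_x^*$. In both cases,
$$v(F_s)\le\delta s\quad\text{for all } s>r^*.\tag{4.1}$$

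We first construct a procedure $\hat g_t$ for a given accuracy $t$ with
$$\frac1{\delta\gamma'm}\le t\le1.\tag{4.2}$$

**The procedure $\hat g_t$.** Let $\mathcal S=\{2^at:\ a=0,1,\dots,\ 2^at<18\}$. A *type* is a pair $\tau=(u,\sigma)$, with $u\in F$ and $\sigma:F\to\mathcal S$, such that
$$\sigma(u)=t\qquad\text{and}\qquad v(\{\sigma\le s\})\le\delta s\ \text{ for all } s\in\mathcal S.$$
A type is a guess for the minimizer and for the rounded excess risks. The set $\mathcal T$ of types is finite and does not depend on $P$. If it is empty, put $\hat g_t=0$. Otherwise proceed as follows.

1. Let $\|\cdot\|_m$ be the empirical norm on $\mathcal D_1$. Write $(u,\sigma)\to(u',\sigma')$ if
$$\sigma(u')\le\sigma'(u)\qquad\text{and}\qquad\|u-u'\|_m^2\le16\delta\,\sigma'(u).$$
This relation is reflexive. Let $\mu$ be a measure given by Lemma 3.3.

2. For each $\tau$ with $\mu(\tau)>0$, draw an independent exponential variable $E_\tau$ of rate $\mu(\tau)$. The other types are not used.

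3. For each such $\tau=(u,\sigma)$ and each $s=2^at\in\mathcal S$, apply $A_{\{\sigma\le s\}}$ to $k$ observations of $\mathcal D_2$, with every output $Y_i$ replaced by $(Y_i+8u(X_i))/9$. Call the result $h_{\tau,s}$, and form the triple
$$g_{\tau,s}=3h_{\tau,s}-2u,\qquad u_{\tau,s}=u,\qquad\omega_{\tau,s}=2^{-a-1}e^{-E_\tau}.$$
Note that $|g_{\tau,s}|\le8$.

4. Apply Lemma 3.4 to these triples, using $\mathcal D_3$. Truncate the result to $[-2,2]$ and call it $\hat g_t$.

We now fix $P\in\mathcal P$ and assume that $t>r^*$. Since $\Delta\le9$ on $F$, we can define
$$\sigma^*(f)=\min\{s\in\mathcal S:\ s\ge\Delta(f)\}\le t+2\Delta(f).$$
Then $\{\sigma^*\le s\}=F_s$ for $s\in\mathcal S$. By (4.1), $\tau^*=(f^*,\sigma^*)$ is a type.

Let $W$ be the smallest nonnegative number such that, for all $f\in F$,
$$\begin{aligned}\|f-f^*\|^2&\le12\|f-f^*\|_m^2+224\delta\sigma^*(f)+W,\\ \|f-f^*\|_m^2&\le12\|f-f^*\|^2+224\delta\sigma^*(f)+W.\end{aligned}\tag{4.3}$$
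Apply Lemma 3.2 to each $F_s$, $s\in\mathcal S$. Since $224\delta s\ge192v(F_s)+32\delta s$ and $\delta mt\ge1$,
$$\mathbb Ee^{mW/32}\le1+8\sum_{s\in\mathcal S}e^{-\delta ms}\le9.\tag{4.4}$$

The next lemma bounds the mass that $\mu$ puts near the truth.

**Lemma 4.1.** *For $s\in\mathcal S$, let $U_s=\{(u,\sigma)\in\mathcal T:\ \sigma^*(u)\le s,\ \|u-f^*\|_m^2\le s\}$. Then $\mu(U_s)\le e^{\gamma'ms/2}$.*

*Proof.* Let $I\subset U_s$ be independent. By the definition of the relation, any two distinct elements $(u,\sigma)$ and $(u',\sigma')$ of $I$ satisfy
$$\|u-u'\|_m^2>16\delta\max\{\sigma(u'),\sigma'(u)\}\ge16\delta t.\tag{4.5}$$
We may therefore identify the elements of $I$ with their first coordinates.

Call $\{f:\|f-f_0\|_m^2\le r\}$ the *$r$-ball* around $f_0$. Suppose that $H\subset G$ lies in an $r$-ball centered in $F$, and that $16v(G)\le r$. Take a maximal subset of $H$ whose squared distances exceed $r/2$, and apply Lemma 3.1 to the empirical measure. This shows that $H$ is covered by at most $4e^{kr/3}$ $(r/2)$-balls centered in $H$.

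This observation applies first to $I$ itself, with $G=F_s$ and $r=s$. Next, let $H$ be the part of $I$ that lies in the $r$-ball around an element $(u,\sigma)\in I$.

- If $r\le16\delta t$, then $H=\{u\}$ by (4.5).
- If $r>16\delta t$, then (4.5) and $\sigma(u)=t$ give $\sigma\le r/(16\delta)$ on $H$. So $H\subset G=\{\sigma\le s'\}$ for some $s'\in\mathcal S$ with $s'\le r/(16\delta)$. Since $(u,\sigma)$ is a type, $16v(G)\le r$, and the observation applies again.

We iterate with $r=s,s/2,s/4,\dots$. At most $s/(16\delta t)$ of these values exceed $16\delta t$. Hence
$$\log(2|I|)\le\frac{2ks}3+\frac{3s}{16\delta t}\le\frac{\gamma'ms}2,$$
where we used $k\le\gamma'm/4$ and (4.2). Lemma 3.3 completes the proof. ∎

**The sum $\Sigma$.** Every type belongs to $U_s$ for the largest $s\in\mathcal S$. Let $s(\tau)$ be the smallest $s\in\mathcal S$ with $\tau\in U_s$, and put
$$\Sigma_0=\sum_{\mu(\tau)>0}e^{-E_\tau}e^{-\gamma'ms(\tau)}.$$
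Given $\mathcal D_1$, the mean of $e^{-E_\tau}$ is $\mu(\tau)/(1+\mu(\tau))\le\mu(\tau)$. By Lemma 4.1 and (4.2),
$$\mathbb E\Sigma_0\le\sum_{s\in\mathcal S}e^{-\gamma'ms/2}\le1.\tag{4.6}$$
For $\tau=(u,\sigma)$, the second inequality in (4.3) gives
$$\frac{s(\tau)}2\le\max\{\sigma^*(u),\|u-f^*\|_m^2\}\le12\big(\Delta(u)+\|u-f^*\|^2\big)+t+W.$$
Since $\gamma/96=24\gamma'$, the sum $\Sigma$ of Lemma 3.4 satisfies $\Sigma\le e^{2\gamma'm(t+W)}\Sigma_0$. Therefore
$$\frac{2\log\Sigma}{\gamma m}\le t+W+\frac{2\log\Sigma_0}{\gamma m}.\tag{4.7}$$

**The index $J$.** Among the types $\tau$ with $\tau\to\tau^*$ and $\mu(\tau)>0$, take the one for which $E_\tau$ is smallest. Call it $\tau=(u,\sigma)$, and put $E^*=E_\tau$. By Lemma 3.3, conditionally on $\mathcal D_1$, the variable $E^*$ is exponential with rate at least $1$. Set
$$s=\sigma(f^*)=2^at,\qquad G=\{\sigma\le s\},\qquad J=(\tau,s),\qquad s^*=\sigma^*(u).$$
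Then $f^*\in G$. The relation $\tau\to\tau^*$ and the first inequality in (4.3) give
$$s\le s^*,\qquad v(G)\le\delta s^*,\qquad\|u-f^*\|^2\le416\delta s^*+W.\tag{4.8}$$
Since $a+1\le s/t$, we also get from (4.2) that
$$\frac{2\log(1/\omega_J)}{\gamma m}\le\delta s^*+\frac{2E^*}{\gamma m}.\tag{4.9}$$

The pair $(u,G)$ is independent of $\mathcal D_2$. Given this pair, the law of $(X,(Y+8u(X))/9)$ belongs to $\mathcal P$. Let $\zeta$ be the excess risk of $h_J$ relative to $G$ under this law. Then $\mathbb E[\zeta-v(G)]\le0$ in case (3.1), and $\mathbb P[\zeta>v(G)]\le e^{-x}$ in case (3.2).

Under the modified law, the risk of a function $h$ is $R(9h-8u)/81$. Since $f^*\in G$, the function $w=9h_J-8u$ satisfies
$$R(w)\le R(9f^*-8u)+81\zeta=R(f^*)-8\Delta(u)+72\|u-f^*\|^2+81\zeta.$$
Now $g_J=(w+2u)/3$ and $R$ is quadratic, so
$$R(g_J)+2\|g_J-u\|^2=\tfrac13R(w)+\tfrac23R(u)\le R(f^*)-2\Delta(u)+24\|u-f^*\|^2+27\zeta.\tag{4.10}$$

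Apply Lemma 3.4 conditionally on the triples and on $J$, and insert (4.7)–(4.10). The multiples of $s^*$ add up to
$$(25\cdot416+27+1)\,\delta s^*\le s^*/2\le t/2+\Delta(u).$$
The terms in $\Delta(u)$ thus cancel, and we obtain
$$R(\hat g_t)-R(f^*)\le2t+27\big(\zeta-v(G)\big)+26W+\frac{2E^*+2\log\Sigma_0+\Lambda}{\gamma m}.\tag{4.11}$$

**The choice of $t$.** Let $t_i=2^i/(\delta\gamma'm)$ for $i\ge0$. Compute $\hat g_{t_i}$ for every $t_i\le1$. Let $\tilde f$ be the aggregate of these functions given by Theorem 3.5, using $\mathcal D_4$ and the weights $\pi_i=2^{-i-1}$. If $t_0>1$, put $\tilde f=0$. This procedure does not depend on $P$.

Let $t=t_i$ be the smallest of the numbers $t_0,t_1,\dots$ that exceeds $r^*$. Since $r^*\ge1/n$, we have $t\lesssim r^*$. If $t>1$ there is nothing to prove, because $R(\tilde f)\le16$. Otherwise, (4.11), Theorem 3.5 and $(i+1)/m\le t$ give
$$R(\tilde f)-R(f^*)\le Ct+27\big(\zeta-v(G)\big)+\frac{C\,\Xi}m.$$
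Here $\Xi$ is the sum of five nonnegative variables: $mW$, $E^*$, $(\log\Sigma_0)_+$, $\Lambda_+$ and the deviation term of Theorem 3.5. Each of them exceeds $y$ with probability at most $9e^{-y/32}$. For $mW$ and $(\log\Sigma_0)_+$, this follows from (4.4) and (4.6).

Hence $\mathbb E\Xi\le C$, and $\mathbb P[\Xi>Cx]\le e^{-x}$ for $x\ge1$. Taking expectations in case (3.1) proves the first part of the theorem. A union bound in case (3.2) proves the second. ∎

## 5. Proof of Theorem B

We combine the leave-one-out approach of [9] with the localization of the entropy used in [5, 18]. The first of these concerns the weights built from $n$ observations, and the second those built from $n+1$. To pass between them without losing a constant, we sharpen the tilting inequality of [9] by a cubic term.

Put $\kappa=4/T\le1$. Let $\theta$ be a probability vector on $F$, and write $\theta[\cdot]$ for averages under it. For a pair $(X,Y)$ with law $P$, define the following functions of $f$:
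$$a=|Y-f(X)|,\qquad\ell=a^2,\qquad d=a-\theta[a].$$
Let $\theta^+$ be the probability vector proportional to $\theta e^{-\ell/T}$.

**Lemma 5.1.** *Almost surely, $\theta[\ell]-\theta^+[\ell]\le\kappa\,\theta[d^2]-\frac\kappa2\,\theta[|d|^3]$.*

*Proof.* Let $\bar a=\theta[a]$ and $y=(\bar a^2-\ell)/T$. Since $a,\bar a\in[0,1]$, we have $T|y|\le|d|(2-|d|)$. In particular, $|y|\le|d|/2$, and so
$$Ty(e^y-1)\le Ty^2e^{|y|}\le\frac{Ty^2}{1-|d|/2}\le\kappa d^2\Big(1-\frac{|d|}2\Big).$$
As $T\theta[y]=-\theta[d^2]$, it follows that
$$T\theta[ye^y]\le D:=(\kappa-1)\theta[d^2]-\frac\kappa2\theta[|d|^3]\le0.$$
The map $a\mapsto e^{-a^2/T}$ is concave on $[0,1]$, so $\theta[e^y]\le1$. Hence
$$\bar a^2-\theta^+[\ell]=\frac{T\theta[ye^y]}{\theta[e^y]}\le D.$$
Adding $\theta[\ell]-\bar a^2=\theta[d^2]$ gives the claim. ∎

The cubic term pays for the possible increase of the average risk caused by one more observation.

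**Lemma 5.2.** *With the expectation taken over $(X,Y)$, one has $\mathbb E\,\theta^+[R]-\theta[R]\le\frac\kappa4\,\mathbb E\,\theta[|d|^3]$.*

*Proof.* This time let $y=(\theta[\ell]-\ell)/T$, so that $\theta[y]=0$ and $|y|\le1/4$. Put $\phi=e^y-1-y$, which lies in $[0,3y^2/5]$. The density of $\theta^+$ with respect to $\theta$ is $1+y+\epsilon$, where
$$\epsilon=\frac{\phi-\theta[\phi]-y\,\theta[\phi]}{1+\theta[\phi]}.$$
Thus $\|\epsilon\|_{L_2(\theta)}\le\frac54\|\phi\|_{L_2(\theta)}$, and
$$\theta[\epsilon^2]\le\theta[y^4]\le T^{-4}\,\theta\big[|\ell-\theta[\ell]|^3\big]\le64\,T^{-4}\,\theta[|d|^3].$$
The last step uses $\|\ell-\theta[\ell]\|_{L_3(\theta)}\le2\|\ell-\bar a^2\|_{L_3(\theta)}\le4\|d\|_{L_3(\theta)}$.

Let $\bar R=R-\theta[R]$. Since $\mathbb Ey=-\bar R/T$,
$$\mathbb E\,\theta^+[R]-\theta[R]=\mathbb E\,\theta\Big[\bar R\epsilon-\frac{\bar R^2}T\Big]\le\frac T4\,\mathbb E\,\theta[\epsilon^2]\le\frac{16}{T^3}\,\mathbb E\,\theta[|d|^3].$$
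Finally, $16/T^3\le\kappa/4$ because $T\ge4$. ∎

*Proof of Theorem B.* Take for $\theta$ the AEW weights, and for $(X,Y)$ an independent $(n+1)$th observation. Then $\theta^+$ is the vector of AEW weights for $n+1$ observations. By exchangeability, $\mathbb E\,\theta^+[\ell]=\mathbb E\,\theta^+[R_{n+1}]$. Also, $\bar a\ge|Y-\tilde f^{\rm AEW}(X)|$, which gives
$$\mathbb E\,\theta[d^2]\le\mathbb E\,\theta[R]-\mathbb ER(\tilde f^{\rm AEW}).$$
Lemma 5.1, followed by Lemma 5.2, yields
$$\begin{aligned}\mathbb E\,\theta^+[R_{n+1}]&\ge\kappa\,\mathbb ER(\tilde f^{\rm AEW})+(1-\kappa)\,\mathbb E\,\theta[R]+\tfrac\kappa2\,\mathbb E\,\theta[|d|^3]\\&\ge\kappa\,\mathbb ER(\tilde f^{\rm AEW})+(1-\kappa)\,\mathbb E\,\theta^+[R].\end{aligned}\tag{5.1}$$

Let $H$ denote the Shannon entropy. The vector $\theta^+$ minimizes $\rho[R_{n+1}]-H(\rho)/\beta$ over probability vectors $\rho$. Comparing it with the deterministic vector proportional to $e^{-\beta\Delta}$, we get
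$$\mathbb E\,\theta^+[R_{n+1}]\le R(f^*)+\frac{\mathbb EH(\theta^+)-\log Z(\beta)}\beta.\tag{5.2}$$
The same variational principle gives
$$H(\theta^+)\le\beta'\,\theta^+[\Delta]+\log Z(\beta').\tag{5.3}$$
Since $\beta'=(1-\kappa)\beta$, the terms in $\theta^+[\Delta]$ cancel when (5.1)–(5.3) are combined. What remains is
$$\kappa\big(\mathbb ER(\tilde f^{\rm AEW})-R(f^*)\big)\le\frac{\log Z(\beta')-\log Z(\beta)}\beta.$$
The theorem follows, because $\kappa\beta=\beta-\beta'=4(n+1)/T^2$ and $Z(\beta)\ge1$. ∎

## 6. Proof of Theorem C

As in [13, Theorem A], the construction rests on two functions. Here they are close to each other, and the worse one is repeated $M$ times.

Let $g$ be a standard Gaussian variable with density $p$. The assumption on $K$ can be written as $K>T(K-T)/4$. Since $z\,\mathbb P[g>z]/p(z)\to1$ as $z\to\infty$, we can fix $z>0$ such that
$$3c:=K\,\mathbb P[g>z]-\frac{T(K-T)}{4z}\,p(z)>0.\tag{6.1}$$
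Put
$$L=\log M,\qquad\eta=\frac{(K-T)L}{2z},\qquad h=\frac\eta{\sqrt n}.$$

Let $\mathcal X=\{-1,0,1\}$ and $Y=0$. Let $X$ take the values $\pm1$, with mean determined by
$$h(2-h)\,\mathbb EX=KL/n.$$
This is possible for large $n$. Define $f_0(1)=1-h$ and $f_0(-1)=1$. For $1\le j\le M$, define $f_j(1)=1$ and $f_j(-1)=1-h$. To make the functions distinct, put $f_j(0)=j/(nM)$ for $0\le j\le M$.

For large $n$ all losses lie in $[0,1]$. For $j\ge1$, almost surely,
$$f_j^2(X)-f_0^2(X)=h(2-h)X.$$
Thus $f^*=f_0$, $\Delta(f_j)=KL/n$ and $\|f_j-f_0\|^2=\eta^2/n$.

Let $\lambda(y)=1/(1+e^{-y})$, so that $\lambda'=\lambda(1-\lambda)$. The total AEW weight of $f_1,\dots,f_M$ is $\lambda(S_n)$, where
$$S_n=L-\frac{h(2-h)}T\sum_{i=1}^nX_i.$$
Since the risk is quadratic,
$$n\big(R(\tilde f^{\rm AEW})-R(f^*)\big)=KL\,\lambda(S_n)-\eta^2\lambda'(S_n).$$

Fix $M$ and let $n\to\infty$. By the Lindeberg central limit theorem, $S_n$ converges in law to
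$$L-\frac{KL+2\eta g}T=-b(z+g),\qquad\text{where } b=\frac{2\eta}T.$$
The functions $\lambda$ and $\lambda'$ are bounded and continuous, and $\eta^2=T(K-T)Lb/(4z)$. Hence
$$\lim_{n\to\infty}\frac nL\big(\mathbb ER(\tilde f^{\rm AEW})-R(f^*)\big)=K\,\mathbb E\lambda(-b(z+g))-\frac{T(K-T)}{4z}\,b\,\mathbb E\lambda'(-b(z+g)).\tag{6.2}$$

Now let $M\to\infty$, so that $b\to\infty$. By dominated convergence, $\mathbb E\lambda(-b(z+g))\to\mathbb P[g>z]$ and
$$b\,\mathbb E\lambda'(-b(z+g))=\int\lambda'(y)\,p(z+y/b)\,dy\to p(z).$$
By (6.1), the right-hand side of (6.2) exceeds $2c$ for all $M\ge M_0(T,K)$. For each such $M$, the expected excess risk is therefore at least $cL/n$ when $n$ is large enough. ∎
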